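# Noise-Tolerant Sensing of Sparse Random Social Networks from a Few Stubborn Members

Claude

*Autonomous unpublished manuscript*

**Abstract.** We infer who trusts whom from the steady states of DeGroot dynamics when the stubborn agents are a few members of the network itself, so that almost nobody is in contact with them. The topology is unknown, and every opinion is observed with a small adversarial error. Consider a random network on $n$ agents with prescribed degrees between $4$ and a constant $k$, with the stubborn members chosen at random. We prove two high-probability guarantees.

1. If the weights are independent with bounded densities, then $k+1$ stubborn members suffice to recover the network in polynomial time, at an inverse-polynomial noise level.
2. If the weights are reciprocal, i.i.d., and bounded above and below, then polylogarithmically many stubborn members suffice for an explicit algorithm that takes $n^2\,\mathrm{polylog}\,n$ time and tolerates errors of size $1/n$. This tolerance is optimal up to a polylogarithmic factor.

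The first guarantee follows from a theorem on arbitrary directed networks. It gives a necessary and sufficient disjoint-path condition for sparse recovery under generic weights, together with a stability bound.

**Index Terms.** DeGroot model, stubborn agents, system identification, random graphs, smoothed analysis.

## I. Introduction

Networks are often easier to perturb than to inspect. In a social network one can poll opinions once they have settled, while the exchanges that produced them stay private. The *sensing* problem is to reconstruct the trust relations from such polls. A basic measure of its cost is the number of people the experimenter must reach.

Wai, Scaglione and Leshem [1] proposed to excite DeGroot dynamics [2] through stubborn agents, which act as the transmitters of a social radar. Their recovery theorem allows degrees proportional to $n$, but it requires extensive access. Every ordinary agent must listen directly to at least five stubborn agents and give them more than half of its relative trust. The data must also be noiseless. Their Facebook experiment designates 180 existing members as stubborn and discards every agent without a stubborn neighbor. This leaves the question that the radar analogy suggests: *can a few transmitters reveal the parts of a network that they do not touch?*

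Other steady-state methods also rely on inputs or prejudices throughout the network [3]–[5]. Without structural information, excitation at every node is necessary [6]. Hendrickx, Gevers and Bazanella [7] showed that vertex-disjoint paths govern generic identifiability from a few measured nodes, and hence, by transposition, from a few excited nodes. Theirs is the closest result to our identifiability condition. It assumes that the topology is known and does not address noise. Noise matters here, because a distant stubborn agent shifts almost all opinions by almost the same amount.

A related line of work reconstructs graphs from queries. Mathieu and Zhou [8] recover random regular graphs from exact shortest-path distances to a few landmarks, followed by further adaptive queries. Reconstruction from random-walk quantities is studied in [9], [10].

This paper answers the question for sparse random networks, with unknown topology and noisy data.

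- **A constant number of stubborn members suffices.** Theorem 1 determines which rows of a directed network can be found by sparse recovery under generic weights. An unknown topology costs exactly one more disjoint path than the condition of [7]. For independent weights with bounded densities, the required precision is controlled by the *length* of these paths. On random networks with degrees in $[4,k]$, this gives recovery from $k+1$ stubborn members at inverse-polynomial noise (Corollary 1).
- **Polylogarithmically many give nearly optimal noise tolerance.** On the same graphs with reciprocal i.i.d. weights in $[\epsilon,1]$, we show that ratios of opinions reveal all pairwise hitting probabilities. This yields an algorithm with no search over supports (Theorem 2).

We use several ideas from elsewhere. The link between harmonic embeddings and connectivity is due to Linial, Lovász and Wigderson [11]. Our forest expansion is a case of the all-minors matrix-tree theorem [12], and the weight model comes from smoothed analysis [13]. For short disjoint paths in expanders, see [14]. The ratio estimator is the landmark principle applied to the Green metric [15]. Bounding a quenched probability through many annealed walks follows Bordenave, Caputo and Salez [16].

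Section II sets up the model. Section III treats identifiability and stability, and Section IV gives the fast algorithm. The proofs are in the appendices.

***Notation.*** Vectors are rows, $e_i$ is a coordinate vector, and $[n]=\{1,\dots,n\}$. "With high probability" (w.h.p.) means with probability tending to one as $n\to\infty$.

## II. Opinion Dynamics Model

The agents are $V=[n]$. A known set $S$ of $n_s$ agents is stubborn, and the others are ordinary. An ordinary agent $i$ listens to a set $N_i\subseteq V\setminus\{i\}$, with $|N_i|\le k$ and weights $w_{ij}>0$. We draw an edge $i\to j$ for each $j\in N_i$. Stubborn agents have no outgoing edges.

Each ordinary agent repeatedly moves its opinion toward the weighted average of its neighbors' opinions. Steady states do not determine self-trust [1, Lemma 1], so our target is the relative trust matrix
$$P_{ij}=w_{ij}\Big/\sum_{l\in N_i}w_{il}\quad(j\in N_i),\qquad P_{ij}=0\quad(j\notin N_i).$$

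**Assumption 1.** Every ordinary agent has a directed path to $S$.

### A. Stubborn Members

We hold one discussion for each $s\in S$. In it, $s$ has opinion $1$ and the other stubborn agents have opinion $0$. Let $x_i(s)$ be the steady-state opinion of agent $i$, and let $X\in\mathbb R^{n\times n_s}$ have rows $x_i$. Then
$$x_s=e_s\quad(s\in S),\qquad x_i=\sum_jP_{ij}x_j\quad(i\notin S).\tag{1}$$
Equivalently, $x_i(s)$ is the probability that the random walk $P$ from $i$ first enters $S$ at $s$. We observe a matrix $\hat X$ with
$$|\hat x_i(s)-x_i(s)|\le\eta\quad\text{for all }i,s.\tag{2}$$
The errors may depend on the network in any way. No edge is known in advance, including the edges to stubborn agents.

Theorem 1 applies to any network satisfying Assumption 1. Corollary 1 and Theorem 2 use the following model.

**Assumption 2.** Fix $k\ge4$ and degrees $d_i\in[4,k]$ with even sum. The friendship graph $G$ is uniform among simple graphs with these degrees. The set $S$ is a uniform $n_s$-subset of $V$, independent of $G$ and of the weights. Each ordinary agent listens to its neighbors in $G$.

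In this model at most $kn_s$ agents have a stubborn neighbor.

## III. Network Sensing via a Few Stubborn Members

As in [1], we look for the sparsest explanation of the data. For each ordinary agent $i$, solve
$$\min_\lambda\ \|\lambda\|_0\quad\text{s.t.}\quad\lambda\ge0,\quad\sum_j\lambda_j=1,\quad\lambda_i=0,\quad\|\hat x_i-\lambda\hat X\|_\infty\le2\eta.\tag{3}$$
The true row $P_i$ is feasible. Hence all rows can be computed with $O(n^{k+1})$ linear programs, each in at most $k$ variables.

### A. Identifiability and Stability Conditions

**Definition 1.** A set $A\subseteq V$ is *linked* if there are $|A|$ vertex-disjoint directed paths from $A$ to $S$. Paths of length zero are allowed. An ordinary agent $i$ is *exposed* if $N_i\cup\{t\}$ is linked for every $t\ne i$. The *linkage length* $\ell$ is the least integer such that every linked set of at most $k+1$ agents has such paths with at most $\ell$ edges in total.

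The weights are *$\phi$-smooth* if they are independent, take values in $(0,1]$, and have densities bounded by $\phi$. We also allow the reciprocal version, in which opposite edges share one weight.

**Theorem 1.** *Consider any directed network satisfying Assumption 1.*

*(a) If $i$ is not exposed, then for every choice of positive weights, $P_i$ fails to be the unique solution of (3) with $\eta=0$.*

*(b) Let the weights be $\phi$-smooth, let $0<\delta<1$, and put*
$$\Delta=\frac{\delta^2}{(k+1)\,n^{2k+2}\,(8\phi k)^{\ell}}.$$
*With probability at least $1-\delta$, the following holds for all $\eta\le\Delta^2/5$, all data satisfying (2), and all exposed agents $i$. Every solution $\lambda$ of (3) has support $N_i$ and satisfies $\|\lambda-P_i\|_\infty\le4\eta/\Delta$.*

The proof is in Appendix A. The usual spark argument would ask for independence of every $2k$ opinion vectors. That fails here, since each equation in (1) is itself a short dependence. The proof instead shows that short dependences come from vertex cuts, and uses convexity to exclude the false ones.

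Part (b) is useful when $\ell$ is small, which expansion guarantees.

**Proposition 1.** *Let a directed graph on $V$ have in-degrees and out-degrees at most $k$. Suppose at least $h\min(|A|,n-|A|)$ edges leave every set $A$, where $h>0$. Make any nonempty set $S$ stubborn by deleting its outgoing edges. Then $\ell=O(\log n)$, with a constant depending only on $k$ and $h$.*

### B. Random Placement of Stubborn Members

**Corollary 1.** *Let Assumption 2 hold with $n_s=k+1$. Given $G$, let the weights be $\phi$-smooth, with $\phi$ fixed. There is $\kappa=\kappa(k,\phi)$ such that the following holds w.h.p. For all $\eta\le n^{-2\kappa}/5$ and all data satisfying (2), program (3) recovers every $N_i$, and it recovers $P$ with entrywise error at most $4n^\kappa\eta$.*

Proposition 1 and Corollary 1 are proved in Appendix B.

**Remark 1.** The number $k+1$ is sharp for (3). If $n_s\le k$ and $n\ge k+2$, an ordinary agent of degree $k$ cannot be exposed. If $n_s<k$, its neighbors' opinion vectors are affinely dependent, so the data do not determine its weights even when $N_i$ is known.

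## IV. Fast Implementation by Opinion Ratios

In Section III, the exponents of $n$ in the running time and in the precision grow with $k$. We now remove this dependence by using polylogarithmically many stubborn members.

Up to a small error, the opinion $x_i(s)$ has two parts. The *echo* comes from walks that reach $s$ before they have mixed. The *background* has the same profile in $s$ for every agent, so it can be subtracted.

Let $F(i,j)$ be the probability that a short walk from $i$ reaches $j$ without first meeting a stubborn agent. A walk from $i$ can reach $s$ by way of $j$. So the echo at $i$ is essentially at least $F(i,j)$ times the echo at $j$, with near equality when $s$ lies behind $j$ as seen from $i$. We show that every pair $(i,j)$ has such a stubborn member, with an echo above the noise. The smallest echo ratio therefore estimates $F(i,j)$.

**Algorithm 1.** The input is $\hat X$ and a lower bound $p_0$ on the nonzero entries of $P$. Put $\theta=(\log n)^{13}/n$.

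1. *Remove the background.* Compute
$$\hat c_s=\frac1n\sum_i\hat x_i(s),\qquad \beta_i=\min_{s:\ \hat c_s\ge1/(2n_s)}\frac{\hat x_i(s)}{\hat c_s},\qquad y_i(s)=\hat x_i(s)-\beta_i\hat c_s.$$
2. *Take ratios.* For ordinary $i$ and $j\neq i$, set
$$\hat F(i,j)=\min_{s:\ y_j(s)\ge\theta}\frac{y_i(s)}{y_j(s)}.$$
The remaining entries of $\hat F$ are those of the identity matrix.
3. *Invert locally.* For ordinary $i$, let $J=\{j\ne i:\hat F(i,j)\ge p_0/2\}$. Set $\hat P_{i,J}=\hat F_{i,J}(\hat F_{J,J})^{-1}$, and $\hat P_{ij}=0$ for $j\notin J$.
4. Return $\hat P$ and the sets $\hat N_i=\{j:\hat P_{ij}\ge p_0/2\}$.

**Theorem 2.** *Let Assumption 2 hold and fix $\epsilon\in(0,1]$. Let the weights $w_{ij}=w_{ji}$ be i.i.d. over the edges of $G$, with any law on $[\epsilon,1]$. There is $\gamma_0=\gamma_0(k,\epsilon)$ such that the following hold for every fixed $\gamma\ge\gamma_0$.*

*(a) Let $n_s=\lceil(\log n)^\gamma\rceil$ and $p_0=\epsilon/k$. W.h.p., for all data satisfying (2) with $\eta\le1/n$, Algorithm 1 returns $\hat N_i=N_i$ for every ordinary $i$, and*
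$$\max_{i\notin S,\ j}|\hat P_{ij}-P_{ij}|=O(1/\log n).$$
*It uses $O(n^2n_s)$ arithmetic operations.*

*(b) Let $1\le n_s\le\lceil(\log n)^\gamma\rceil$ and $\eta=n_s(\log n)^3/n$. There is a rule for choosing errors satisfying (2) under which no estimator recovers all the sets $N_i$ with probability above $1/2+o(1)$.*

The proof is in Appendix C.

**Remark 2.** Theorem 2 needs no genericity of the weights. In particular, it covers agents who trust all their friends equally.

**Remark 3.** If polls have independent sub-Gaussian errors of constant size, averaging $O(n^2\log n)$ polls per discussion gives $\eta\le1/n$ w.h.p.

## V. Conclusions

Stubborn agents need not be in contact with the people whose relations they reveal. In random networks with degrees in $[4,k]$ and smooth weights, $k+1$ members suffice at polynomial precision. With reciprocal i.i.d. weights in $[\epsilon,1]$, polylogarithmically many members give nearly quadratic time and nearly optimal noise tolerance.

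The guarantees are asymptotic, and we have not optimized the logarithmic exponents. We do not know whether Theorem 2 extends to nonreciprocal weights, or whether its noise tolerance can be attained with a constant number of stubborn members.

## Appendix A: Proof of Theorem 1

Menger's theorem says that the maximum number of vertex-disjoint paths from $A$ to $S$ equals the minimum size of a set $C$ meeting all such paths. The set $C$ may intersect $A$ and $S$. If $C$ meets all such paths, stopping the walk on its first visit to $C$ gives
$$x_t=\nu_tX\quad(t\in A),\qquad\nu_t\text{ a probability vector supported on }C.\tag{4}$$
Hence *a set whose rows of $X$ are linearly independent is linked*. The next lemma is a quantitative converse.

**Lemma 1.** *Let $A$ be linked by paths with $L$ edges in total and endpoint set $U\subseteq S$. For $\phi$-smooth weights and $D>0$,*
$$\Pr(|\det X_{A,U}|<D)\le\big(D(8\phi k)^L\big)^{1/2}.$$

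**Proof.** Let $M_0$ be the $n\times n$ matrix with row $\sum_jw_{ij}(e_i-e_j)$ for each ordinary $i$, and row $e_s$ for each $s\in S$. By (1), $X$ consists of the columns of $M_0^{-1}$ indexed by $S$.

Form $M$ by replacing each row $s\in U$ with $e_t$, where $t$ starts the path ending at $s$. Outside $U$, the rows of $MM_0^{-1}$ are those of the identity. Its $U\times U$ block is $X_{A,U}$, with $A$ ordered according to the paths. Thus
$$\det X_{A,U}=\det M/\det M_0.$$

Expand both determinants multilinearly in the ordinary rows. A term chooses one outgoing edge for each ordinary agent. If the chosen edges contain a cycle, the corresponding rows sum to zero and the term vanishes. Otherwise they form a forest rooted at $S$. In $\det M_0$, each forest contributes the product of its weights.

A forest containing the given paths has $X_{A,U}=I$ when regarded as a network, so it makes the same contribution to $\det M$. Therefore $\det M$ is affine in each of the $L$ path weights, and the coefficient of their product is
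$$\Xi=\sum_{\text{forests }\Phi\,\supseteq\,\text{paths}}\ \prod_{e\in\Phi\setminus\text{paths}}w_e.$$
This also holds for reciprocal weights. A forest uses an undirected edge at most once, and a path ending at a root has a forced orientation.

Given any forest, overwrite the choices of the $L$ ordinary path vertices by their path edges. The result is a forest containing the paths. This map is at most $k^L$-to-one, and the discarded weights are at most one. Hence $0<\det M_0\le k^L\Xi$.

If $w$ has density at most $\phi$ and $a\ne0$, then
$$\mathbb E|aw+b|^{-1/2}\le|a|^{-1/2}\,\phi\int_{-1/(2\phi)}^{1/(2\phi)}|u|^{-1/2}du=(8\phi/|a|)^{1/2}.$$
Condition on the weights off the paths, which fixes $\Xi$. Integrating the path weights one at a time gives $\mathbb E|\det M|^{-1/2}\le(8\phi)^{L/2}\Xi^{-1/2}$. Thus $\mathbb E|\det X_{A,U}|^{-1/2}\le(8\phi k)^{L/2}$, and Markov's inequality completes the proof. ∎

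**Proof of (a).** The rows of $X$ sum to one, so the coefficients of any linear dependence among them sum to zero. If the rows indexed by $N_i$ are dependent, adding a small multiple of the dependence to $P_i$ gives another feasible row with the same support.

Otherwise $N_i$ is linked, and $N_i\cup\{t\}$ is not linked for some $t\notin N_i\cup\{i\}$. Then $x_t=\mu X$, where $\mu$ is supported on $N_i$ and sums to one. Increase $u\geq 0$ in $P_i+u(e_t-\mu)$ until a coordinate in $N_i$ vanishes. This gives a different feasible row with no larger support. ∎

**Proof of (b).** Apply Lemma 1 with $D=(k+1)\Delta$ to the at most $n^{k+1}$ nonempty linked sets of size at most $k+1$. With probability at least $1-\delta$, each has a maximal minor of modulus at least $D$. The cofactors of a substochastic matrix have modulus at most one. Hence
$$\|uX\|_\infty\ge\Delta\|u\|_\infty\quad\text{if }u\text{ is supported on a linked set of size}\le k+1.\tag{5}$$

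Let $i$ be exposed and let $\lambda$ solve (3). Then $\|\lambda\|_0\le|N_i|$ and $\|x_i-\lambda X\|_\infty\le4\eta$. By Carathéodory's theorem, $\lambda X=\lambda'X$ for a probability vector $\lambda'$ whose support $A\subseteq\operatorname{supp}\lambda$ indexes independent rows. It suffices to prove $A=N_i$. Then $\operatorname{supp}\lambda=N_i$, and (5) applied to $\lambda-P_i$ gives the error bound.

Since $4\eta<\Delta$, applying (5) to $e_i-\lambda'$ shows that $A\cup\{i\}$ is not linked. Choose $C$ with $|C|\le|A|$ meeting all paths from $A\cup\{i\}$ to $S$. By (4), $|C|=|A|$, and the rows indexed by $C$ are independent with the same span as those indexed by $A$. In particular, $C$ is linked.

*Case 1: $i\notin C$.* Then $C$ meets every path from $N_i$ to $S$. The rows indexed by $N_i$ are independent by (5), and they lie in the span of those indexed by $C$. Since $|C|\le|N_i|$, the sets $N_i$, $C$ and $A$ have the same size and span. By exposure and (5), no $x_t$ with $t\notin N_i\cup\{i\}$ lies in this span. Hence $A=N_i$.

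*Case 2: $i\in C$.* Apply (5) to $e_i-\sum_{t\in A}\lambda'_t\nu_t$, which is supported on $C$. It follows that some $t\in A$ has $\nu_t(i)\ge1-4\eta/\Delta$. Therefore
$$\|x_t-x_i\|_\infty\le4\eta/\Delta<\Delta.\tag{6}$$
If $t\notin N_i$, this contradicts (5) for $u=e_t-P_i$.

Suppose $t\in N_i$ and $|N_i|\ge2$. Disjoint paths starting at all the vertices of $N_i$ avoid $i$, because the vertex after $i$ would be the start of one of them. Prefixing $i$ to the path of a neighbor other than $t$ shows that $\{i,t\}$ is linked. Again (6) contradicts (5).

The only remaining possibility is $N_i=\{t\}$, and then $A=N_i$. ∎

## Appendix B: Proofs of Proposition 1 and Corollary 1

**Proof of Proposition 1.** Work in the graph before the deletion, since paths can be cut at their first stubborn vertex. Split each vertex $v$ into an arc $v^-\to v^+$, and replace each edge $u\to v$ by $u^+\to v^-$.

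We first check that the split graph expands. Suppose $c$ arcs leave a set $B$ of split vertices. Put $A=\{v:v^+\in B\}$ and $A'=\{v:v^-\in B\}$. Then $|A'\setminus A|\le c$, and at most $c$ edges go from $A$ to $V\setminus A'$. So at most $(k+1)c$ edges leave $A$, and
$$\min(|A|,n-|A|)\le(k+1)c/h.$$
We also have $|B|\le2|A|+c$. Every vertex outside $A'$ has an incoming edge, from $A$ or from its complement, so $2n-|B|\le(k+1)(n-|A|)+c$. Therefore $c\ge h'\min(|B|,2n-|B|)$ for some $h'(k,h)>0$.

Take a linked set of size at most $k+1$. Join a source to $t^-$ for each of its members $t$, and join each $s^+$ with $s\in S$ to a sink. Give all arcs unit capacity, and build a maximum flow by shortest augmenting paths.

Before each augmentation the flow has value at most $k$. Let $B_r$ be the set of split vertices within residual distance $r$ of the source. The net flow out of $B_r$ along arcs of the split graph is at most $k$, and each split vertex meets at most $k+1$ such arcs. Until the sink is reached, this gives
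$$|B_{r+1}|-|B_r|\ge\max\Big\{1,\ \frac{h'\min(|B_r|,2n-|B_r|)-k}{k+1}\Big\}.$$
So each augmenting path has length $O(\log n)$. There are at most $k+1$ augmentations, and the final flow contains the required paths. ∎

We next record some facts about $G$. Generate it by pairing half-edges uniformly at random. For bounded degrees the result is simple with probability bounded away from zero, and it is then uniform [17]. High-probability statements therefore transfer from the pairing to $G$.

Start from at most three seen vertices and adaptively reveal at most $N\le n/4$ edges, each from a vertex already seen. Call an edge a *collision* if its other endpoint has also been seen. Each edge is a collision with conditional probability $O(N/n)$. The cycle rank of the revealed graph (edges minus vertices plus components) is at most the number of collisions. Hence
$$\Pr(\text{cycle rank}\ge r)\le\big(O(N^2/n)\big)^r.\tag{7}$$

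Let $\rho=\lfloor\log n/(10\log k)\rfloor$, and let $\partial A$ denote the set of outside neighbors of $A$. The following hold w.h.p.

**(G1)** For some $h=h(k)>0$, at least $h|A|$ edges leave every set $A$ with $|A|\le n/2$. This is the known expansion of the pairing model with bounded degrees that are at least three [18, Lemma 5.3].

**(G2)** Every ball of radius $\rho+1$ has cycle rank at most one. This standard fact follows from (7) with $N=O(n^{1/10})$ and $r=2$, and a union bound.

**(G3)** Every connected set $A$ with $2\le|A|\le\rho$ has $|\partial A|>d_v$ for all $v\in A$.

To verify (G3), let $e(A)$ count the edges inside $A$. Applying (G2) to the edges touching $A$ gives
$$|\partial A|\ge\sum_{u\in A}d_u-e(A)-|A|.$$
Here $e(A)=1$ if $|A|=2$, and $e(A)\le|A|$ otherwise. The claim follows because all degrees are at least four.

**(G4)** If $|C|\le k$, then $G-C$ has one component with more than $n/2$ vertices, and all the others have at most $k^2/h$. Also, $G-j$ is connected for every vertex $j$.

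Indeed, at most $k^2$ edges meet $C$, so the first claim follows from (G1). By (G3) and the minimum degree, a small component has at least four outside neighbors. This gives the second claim.

**Proof of Corollary 1.** By (G1), Assumption 1 holds and Proposition 1 gives $\ell=O(\log n)$. Taking $\delta=1/n$ in Theorem 1 gives $\Delta\ge n^{-\kappa}$. It remains to show that every ordinary agent is exposed.

W.h.p. the $k+1$ stubborn agents are at pairwise distances greater than $2k^2/h$. Subsets of linked sets are linked, so it suffices to treat $t\notin N_i\cup\{i\}$. Suppose $N_i\cup\{t\}$ is not linked. Then some $C$ with $|C|\le d_i$ separates it from $S$ in $G$.

Some stubborn agent lies in the large component of $G-C$. Otherwise all $k+1$ of them would be within distance $k^2/h$ of $C$, and two would be that close to the same vertex. So every vertex of $(N_i\cup\{t\})\setminus C$ lies in a small component.

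Let $A$ consist of $i$ and all components of $G-C$ that meet $N_i$. This set is connected, has bounded size, and satisfies $\partial A\subseteq C$. By (G3), $A=\{i\}$, and hence $C=N_i$. The small component containing $t$ now has at least four outside neighbors, all adjacent to $i$. This contradicts (G2). ∎

## Appendix C: Proof of Theorem 2

Write $m=n_s$. The letter $K$ denotes constants depending only on $k$ and $\epsilon$, which may change between occurrences. Throughout, $n$ is large.

Extend $P$ to the weighted walk on all of $G$, ignoring stubbornness, and let $Q=(I+P)/2$. Laziness does not affect where a walk first enters $S$. Write $\mathbb P_i$ for the law of the $Q$-walk $(W_t)$ from $i$, and $H_A$ for its first time $t\ge0$ in $A$.

The walk is reversible, and its stationary law satisfies $1/(Kn)\le\pi_i\le K/n$. By (G1) and Cheeger's inequality [19], its spectral gap is bounded below. So $|Q^t(i,j)-\pi_j|\le K\zeta^t$ for a constant $\zeta<1$. Fix a deterministic integer $T=\Theta(\log n)$ with $K\zeta^{T-1}\le n^{-3}$, and define
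$$g(i,j)=\sum_{t=0}^{T-1}Q^t(i,j),\qquad\tau=\frac{T^{11}}n,\qquad\theta_1=\frac{T^{14}}n.$$
We will use the following bounds:
$$\sum_jg(i,j)=T,\qquad g(i,j)\le K,\qquad g(i,j)\le Kg(j,i),\qquad Q^t(i,j)\le K/n\ \ (t\ge T-1).$$
Conditioning on the first or last step gives, for adjacent $u,u'$,
$$g(u',v)\le K\big(g(u,v)+1/n\big),\qquad g(v,u')\le K\big(g(v,u)+1/n\big).\tag{8}$$

### A. Many Vertices Lie Behind Each Agent

**Lemma 2.** *W.h.p., for every $j$ and every $Z\subseteq V\setminus\{j\}$ with $1\le|Z|\le2$, at least $n/T^K$ vertices $u$ satisfy*
$$g(j,u)\ge\theta_1,\qquad\mathbb P_z\big(H_u<\min(H_j,T)\big)\le2\tau\quad\text{for all }z\in Z.\tag{9}$$

**Proof.** For a neighbor $v$ of $j$, let $B$ be the first $T^5$ vertices found by breadth-first search from $v$ in $G-j$.

*Step 1: an annealed bound.* Fix $j$, $Z$, and the half-edge of $j$ leading to $v$. Run $2T$ independent walks for times $0,\dots,T-1$. The walks $W^1,\dots,W^T$ start at uniform points of $B$, and $\tilde W^1,\dots,\tilde W^T$ start at uniform points of $Z$.

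Given the weighted graph, let $\Psi$ be the probability that both of the following occur:

- the walks $W^l$ are pairwise vertex-disjoint;
- each $\tilde W^l$ visits a vertex of $W^l$ strictly before any visit to $B$.

Put $\Psi=0$ if $B$ is undefined.

On this event, consider the segments of the $\tilde W^l$ up to those visits. Their union $U$ avoids $B$ and has at most two components. Each $W^l$ contains a path from $B$ to $U$ with interior outside both sets. These $T$ paths are disjoint and $B$ is connected, so the resulting subgraph has cycle rank at least $T-2$.

In the pairing model, the search and the walks can be generated by revealing $O(T^5)$ edges and their weights. By (7), $\mathbb E\Psi\le(KT^{10}/n)^{T-2}$. Markov's inequality gives
$$\Pr\big(\Psi\ge\tfrac12(\tau/2)^T\big)\le2n^2(K/T)^T=n^{-\omega(1)}.$$
There are $O(n^3)$ choices of $(j,v,Z)$. So w.h.p.
$$\Psi<\tfrac12(\tau/2)^T\quad\text{for all of them}.\tag{10}$$
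For the rest of the proof, fix a weighted graph satisfying (10) and (G1)–(G4).

*Step 2: choosing the direction.* Some neighbor $v$ of $j$ has distance greater than $\rho$ from $Z$ in $G-j$. Otherwise, join four neighbors to $Z$ by paths of length at most $\rho$ in $G-j$. Their union has at most two components, so adding the four edges to $j$ gives cycle rank at least two. This contradicts (G2).

Use this $v$ to define $B$. By (G1) and (G4), a ball $A$ in $G-j$ with $|A|\le T^5$ has at least $\max(1,h|A|-k)$ outgoing edges in $G-j$. So $B$ lies within distance $O(\log T)$ of $v$, and its distance from $Z$ in $G-j$ is at least $\rho/2$. For $z\in Z$ it follows that
$$\mathbb P_z\big(H_B<\min(H_j,T)\big)\le KT^6\big(\zeta^{\rho/2}+1/n\big)=n^{-\Omega(1)}.\tag{11}$$
Following a shortest path from $j$ to $b\in B$, and iterating (8) along it, we also get
$$g(j,b)\ge T^{-K},\qquad g(b,u)\le T^K\big(g(j,u)+1/n\big)\quad\text{for all }u.\tag{12}$$

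*Step 3: walks that $Z$ rarely meets.* Call a trajectory *hidden* if, for every $z\in Z$, an independent walk from $z$ visits one of its vertices before time $\min(H_B,T)$ with probability at most $\tau$. We claim that $W^1$ is hidden with probability at least $1/(4T)$.

Suppose not. Then with probability at least $3/4$, none of $W^1,\dots,W^T$ is hidden. By reversibility,
$$\Pr(W^l_t=u)=T^{-5}\sum_{b\in B}Q^t(b,u)\le KT^{-5}.$$
A union bound over pairs of walks and pairs of times shows that the $W^l$ are disjoint with probability $1-O(1/T)$. So with probability at least $1/2$ they are disjoint and none is hidden. Given such walks, each $\tilde W^l$ independently succeeds with probability greater than $\tau/2$. This contradicts (10).

*Step 4: counting vertices.* At most $n/T^{13}$ vertices $u$ have $g(j,u)\ge\theta_1$. Hence $W^1$ ends at such a vertex with probability $O(T^{-13})$. By (12), it always starts at one. So with probability at least $1/(8T)$, it is hidden and $g(j,\cdot)$ drops below $\theta_1$ along it. By (8), the vertex just before the drop belongs to
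$$Y=\Big\{u:\ \theta_1\le g(j,u)\le K\theta_1,\ \ \max_{z\in Z}\mathbb P_z\big(H_u<\min(H_B,T)\big)\le\tau\Big\}.$$
By (12), $g(b,u)\le T^K/n$ for all $b\in B$ and $u\in Y$. Thus $1/(8T)\le|Y|\,T^K/n$, which gives the required size.

Finally, let $u\in Y$. Split according to whether the walk from $z$ reaches $B$ no later than $u$, and use (11):
$$\mathbb P_z\big(H_u<\min(H_j,T)\big)\le\tau+n^{-\Omega(1)}\,T^K/n\le2\tau.\qquad∎$$

Now draw $S$. For $m=\lceil(\log n)^\gamma\rceil$ and $\gamma_0$ large, the following hold w.h.p.

**(S1)** For every $(j,Z)$, some $u\in S$ satisfies (9). Each of the $O(n^3)$ sets is missed with probability at most $\exp(-m/T^K)$.

**(S2)** The sum of $g(s,s')$ over distinct $s,s'\in S$ is at most $m^2T^2/n$. Its mean is $O(m^2T/n)$, so this follows from Markov's inequality. It needs no lower bound on $m$.

**(S3)** For every $i$, at most $2m/T^2$ stubborn agents have $g(i,s)>T^3/n$. At most $n/T^2$ vertices have this property, so this follows from the Chernoff bound for sampling without replacement.

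### B. Removing the Background

Define the echo, its total, and the background profile by
$$a_i(s)=\mathbb P_i(H_s=H_S<T),\qquad\alpha_i=\sum_sa_i(s),\qquad c=\sum_i\pi_ix_i.$$
Since $a_i(s)\le g(i,s)$ and $\sum_i\pi_ig(i,s)=T\pi_s$, the average of $a_i(s)$ over $i$ is $O(T/n)$. This holds under both $\pi$ and the uniform law.

**Lemma 3.** *Under (S2), $c_s=O(T/m)$ and*
$$x_i(s)=a_i(s)+(1-\alpha_i)c_s+O(T^2/n).\tag{13}$$
*If also (S3) holds and $\eta\le1/n$, then $y_i(s)=a_i(s)+O(T^4/n)$ for all $i,s$.*

**Proof.** The walk visits $s$ during $[T,2T)$ with probability $O(T/n)$. Hence
$$x_i(s)=a_i(s)+\mathbb E_i[x_{W_{2T}}(s);\,H_S\ge2T]+O(T/n).$$
By mixing, the mean of $x_{W_{2T}}(s)$ is $c_s+O(n^{-2})$, even conditionally on the walk up to time $T$. Therefore
$$x_i(s)=a_i(s)+(1-\alpha_i)c_s-r_i(s)+O(T/n),\tag{14}$$
where $r_i(s)=\mathbb E_i[x_{W_{2T}}(s);\,T\le H_S<2T]\ge0$.

Averaging (14) under $\pi$ gives $c_s\sum_i\pi_i\alpha_i\le KT/n$. Since $\sum_i\pi_i\alpha_i\ge\pi(S)\ge m/(Kn)$, we get $c_s=O(T/m)$.

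Now (14) implies $x_u(s)\le a_u(s)+O(T/m)$ for every $u$. For $t\le T$ and $s'\in S$, this gives
$$\mathbb E_{s'}x_{W_t}(s)\le\mathbb P_{s'}(H_s<2T)+O(T/m)\le g(s',s)+O(T/m).$$
By (S2), the sum of these bounds over $s'$ is $O(T)$. Each of the $T$ possible values of $H_S$ in $r_i(s)$, together with a given entry point $s'$, has probability at most $K/n$. Thus $r_i(s)=O(T^2/n)$, which proves (13).

Averaging (13) uniformly over $i$ gives $\hat c_s=c_s+O(T^2/n)$. Hence
$$\hat x_i(s)=a_i(s)+(1-\alpha_i)\hat c_s+O(T^2/n).$$
The numbers $\hat c_s$ sum to $1+o(1)$ and are $O(T/m)$. So at least $m/(KT)$ of them are at least $1/(2m)$. By (S3), one of these indices has $a_i(s)\le T^3/n$. All echoes are nonnegative, so
$$\beta_i=1-\alpha_i+O(mT^3/n).$$
Multiplying this error by $\hat c_s=O(T/m)$ completes the proof. ∎

### C. The Ratio Estimate

Let $F(i,j)=\mathbb P_i(H_j\le H_S,\ H_j<T)$.

**Lemma 4.** *Under (S1)–(S3) and $\eta\le1/n$, we have $\hat F(i,j)=F(i,j)+O(T^{-2})$ for all $i,j$.*

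**Proof.** The entries with $i=j$ or $i\in S$ are exact. Let $i$ be ordinary and $j\ne i$. The strong Markov property gives
$$F(i,j)a_j(s)\le\mathbb P_i(H_s=H_S<2T)\le a_i(s)+O(T/n).$$
By Lemma 3, every ratio in the minimum defining $\hat F(i,j)$ is at least $F(i,j)-O(T^{-9})$.

For the upper bound, note that $\tau/\theta=O(T^{-2})$. By Lemma 3, it suffices to find $s\in S$ with
$$a_j(s)\ge2\theta,\qquad a_i(s)\le F(i,j)a_j(s)+2\tau.\tag{15}$$
If $j\in S$, take $s=j$.

Suppose $j$ is ordinary. For distinct $s,s'\in S$, (S2) gives
$$g(j,s)g(j,s')\le Kg(s,j)g(j,s')\le KT\big(g(s,s')+T/n\big)\le n^{-1+o(1)}.$$
So at most one stubborn agent $z$ has $g(j,z)>n^{-1/4}$. Let $Z$ consist of $i$ and, if it exists, this $z$. By (S1), choose $s\in S$ satisfying (9). Splitting the walk from $i$ according to whether it visits $j$ before $s$ gives the second inequality in (15).

For the first inequality, let $p$ be the probability that the walk from $j$ reaches $s$ before time $T$ without being at $j$ at any earlier positive time. Decomposing at the last visit to $j$ gives $g(j,s)\le g(j,j)\,p\,g(s,s)$. Hence $p\ge\theta_1/K$.

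Such a walk either enters $S$ at $s$, or meets another stubborn agent first. Therefore
$$p\le a_j(s)+\sum_{s'\in S\setminus\{s\}}\mathbb P_j(H_{s'}<T)\ \mathbb P_{s'}\big(H_s<\min(H_j,T)\big).$$
The term $s'=z$ is at most $2\tau$ by (9). The other terms total at most $n^{-1/4}m^2T^2/n$ by (S2). Thus $a_j(s)\ge\theta_1/K-3\tau\ge2\theta$. ∎

### D. Completing the Proof

**Proof of (a).** Let $i$ be ordinary and $j\ne i$. Shortening the horizon by one step changes each entry of $F$ by $O(1/n)$. Conditioning on the first step therefore gives
$$F(i,j)=\sum_lP_{il}F(l,j)+O(1/n).\tag{16}$$
In particular, $F(i,j)\ge p_0-O(1/n)$ for $j\in N_i$. By Lemma 4, the set $J$ in Algorithm 1 contains $N_i$. Since $\sum_jF(i,j)\le T$, we also have $|J|=O(T)$.

We next bound the inverse of $F_{J,J}$. Let $Q_0$ be the restriction of $Q$ to the ordinary agents, and let $g_0=\sum_{t<T}Q_0^t$. For ordinary $l,j$, the strong Markov property gives
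$$F(l,j)g_0(j,j)=g_0(l,j)+O(T/n),\qquad1\le g_0(j,j)\le K.$$

Conjugating $Q_0$ by $\mathrm{diag}(\sqrt\pi)$ gives a symmetric matrix, which is positive semidefinite by laziness. The corresponding conjugate of $g_0$ dominates the identity, and so does each of its principal submatrices. Hence the ordinary block of $F_{J,J}$ has an inverse of spectral norm $O(1)$.

The stubborn rows of $F_{J,J}$ are rows of the identity. The block from ordinary to stubborn agents is substochastic, so it has norm $O(\sqrt T)$. Block inversion gives $\|F_{J,J}^{-1}\|_2=O(\sqrt T)$.

By Lemma 4, $\|\hat F_{J,J}-F_{J,J}\|_2=O(1/T)$. So $\hat F_{J,J}$ is invertible, with the same bound on its inverse. By (16) and Lemma 4, every entry of $\hat F_{i,J}-P_{i,J}\hat F_{J,J}$ is $O(T^{-2})$. Therefore
$$\|\hat P_i-P_i\|_2=O\big(\sqrt T\cdot T^{-2}\cdot\sqrt T\big)=O(1/T).$$
Thresholding at $p_0/2$ recovers $N_i$. The ratios cost $O(n^2m)$ operations, and the local inversions cost $O(nT^3)$. ∎

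**Proof of (b).** Equation (13) needs only (S2), so it holds w.h.p. for every $m$ in the stated range. The average of $\alpha_i$ is $O(mT/n)$. By Markov's inequality and (13), at least $n/2$ ordinary agents satisfy $\|x_i-c\|_\infty\le\eta$. Report $\hat x_i=c$ for every ordinary agent with this property, and report all other rows exactly.

Then two ordinary agents of equal degree have identical reported rows. Let $(u,v)$ be the lexicographically first such pair. It is determined by $S$, $\hat X$ and the degree sequence. Exchanging the labels $u$ and $v$ in the weighted graph is a measure-preserving involution that leaves $S$ and $\hat X$ unchanged.

The exchange changes $N_u$ unless $u$ and $v$ have at least three common neighbors, which (G2) excludes. Outside an event of probability $o(1)$, the networks thus fall into equally likely pairs with the same data and different neighbor sets. No estimator succeeds with probability above $1/2+o(1)$. ∎
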